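\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short proof of the eigenvalue criteria for copositive tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}
In this paper, a short proof is given of the theorem of Song and Qi that characterizes copositive and strictly copositive tensors by the signs of the $H^{++}$-eigenvalues, or the $Z^{++}$-eigenvalues, of their principal sub-tensors. The form of the tensor is multiplied by a decaying exponential and minimized over the nonnegative orthant. The product rule at a minimizer is then already the eigenvalue equation. No sphere constraint, Lagrange multiplier or complementarity argument is needed, and all four criteria are obtained at once.

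\smallskip
{\bf Key Words and Phrases:} Copositive tensor, principal sub-tensor, $H^{++}$-eigenvalue, $Z^{++}$-eigenvalue, exponential weight.

{\bf AMS Subject Classification:} 15A18, 15A69, 90C30.
\end{quote}

\section{\bf Introduction}

A real tensor of order $m$ and dimension $n$ is an array $\A=(a_{i_1\cdots i_m})$ of real numbers whose indices run through $\{1,\dots,n\}$. It is \emph{symmetric} if reordering the indices never changes an entry. For $x\in\R^n$, the vector $\A x^{m-1}$ and the number $\A x^m$ are given by
\begin{equation}\label{eq:def}
(\A x^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad
\A x^m=\sum_{i=1}^n x_i(\A x^{m-1})_i .
\end{equation}
Eigenvalues of such tensors go back to the independent papers of Qi \cite{Q05} and Lim \cite{Lim}. Lim obtained the eigenvectors as critical points of $\A x^m$ on an $l^p$ unit sphere, and noted that $p=m$ and $p=2$ lead to Qi's $H$- and $Z$-eigenvalues.

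Following Motzkin \cite{Mot}, a real symmetric matrix $A$ is called \emph{copositive} if $x^TAx\ge0$ for every $x\ge0$, and \emph{strictly copositive} if the inequality is strict whenever $x\neq0$. For the theory of these matrices, see Hiriart-Urruty and Seeger \cite{HS}; for their role in optimization, see Burer \cite{Bur}. Kaplan \cite{Kap} found the following spectral test.

\begin{thm}[Kaplan \cite{Kap}]
A real symmetric matrix is copositive (strictly copositive) exactly when each eigenvalue of a principal submatrix that admits a positive eigenvector is nonnegative (positive).
\end{thm}

Qi \cite{Q13} carried the definition over to higher order. A symmetric tensor $\A$ is
\begin{itemize}
\item[(i)] \emph{copositive} when $\A x^m\ge0$ at every $x\ge0$;
\item[(ii)] \emph{strictly copositive} when $\A x^m>0$ at every nonzero $x\ge0$.
\end{itemize}
Song and Qi \cite[Theorems 4.1--4.4]{SQ15} extended Kaplan's test to tensors, with both $H$- and $Z$-eigenvalues. They minimize $\A x^m$ on the nonnegative part of a unit sphere, pose a second constrained problem on the support of the minimizer, apply the Lagrange multiplier rule to it, and then identify the multiplier. A second proof follows from their paper \cite{SQ16}. There the minimum $\gamma$ on the sphere is turned, by homogeneity, into the inequality $\A x^m\ge\gamma\sum_i x_i^m$ on the orthant. One-sided derivatives show that $\gamma$ is a Pareto eigenvalue, a notion due to Seeger \cite{See} for matrices, and a complementarity argument leads from there to a principal sub-tensor. In both papers the $H$- and $Z$-cases are treated separately.

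In this paper, we will dispense with the sphere and minimize
$$\A x^m\,\exp\Big(-\frac mp\sum_{i=1}^n x_i^p\Big)$$
over all $x\ge0$. Each positive coordinate of a minimizer can be varied freely, and setting the corresponding derivative equal to zero gives the eigenvalue equation. The eigenvalue appears in it explicitly as $\A x^m$, so its sign is known at once. Our proof shares with the earlier ones the extreme value theorem and the vanishing of a derivative at an interior minimum. The simplification is that it needs none of the intermediate problems or optimality systems described above.

The idea of removing the sphere constraint from an eigenvalue problem is due to earlier authors. Auchmuty \cite{Au89,Au91} did so for matrices, and Han \cite{Han} for tensors of even order, by \emph{adding} a penalty to the form. The nonzero critical points of Han's function $\frac1m\A x^m+\frac1{2m}(\sum_i x_i^m)^2$ correspond to negative eigenvalues only, and a shift is used to reach the eigenvalue $0$. A \emph{multiplicative} weight keeps the signs and the zeros of the form, so it covers the strict and non-strict criteria together. Such a weight is the familiar integrating factor from applications of Rolle's theorem; we have not seen it used for the present theorem.

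\section{\bf Preliminaries and basic facts}

We write $x\ge0$ ($x>0$) if all components of $x$ are nonnegative (positive), and put $\R^n_+=\{x\in\R^n: x\ge0\}$, $x^{[k]}=(x_1^k,\dots,x_n^k)^T$ and $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$. If $\A$ is symmetric, the $m$ factors in the monomials of $\A x^m$ contribute equally to a derivative, and so
\begin{equation}\label{eq:grad}
\frac{\partial}{\partial x_i}\A x^m=m(\A x^{m-1})_i .
\end{equation}

Let $\mathcal B$ be a tensor of order $m$. A real number $\lambda$ is
\begin{itemize}
\item[(a)] an \emph{$H^{++}$-eigenvalue} of $\mathcal B$ if $\mathcal Bv^{m-1}=\lambda v^{[m-1]}$ for some $v>0$;
\item[(b)] a \emph{$Z^{++}$-eigenvalue} of $\mathcal B$ if $\mathcal Bv^{m-1}=\lambda v$ for some $v>0$ with $\|v\|_2=1$.
\end{itemize}
These terms come from Qi \cite{Q14} and from Song and Qi \cite{SQ15}, respectively. For a nonempty set $N\subseteq\{1,\dots,n\}$, the \emph{principal sub-tensor} $\A^N$ consists of the entries of $\A$ whose indices all lie in $N$. In particular, $\A$ is one of its own principal sub-tensors.

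We restate these definitions in $\R^n$. Padding a positive vector $v=(v_i)_{i\in N}$ with zeros gives a nonzero $x\in\R^n_+$, and every nonzero $x\in\R^n_+$ arises in this way. By \eqref{eq:def}, $(\A^Nv^{m-1})_i=(\A x^{m-1})_i$ for $i\in N$. Consider, therefore, the system
\begin{equation}\label{eq:eig}
x\in\R^n_+\setminus\{0\},\qquad
(\A x^{m-1})_i=\lambda x_i^{p-1}\quad\text{whenever } x_i>0 .
\end{equation}
For $p=m$, the numbers $\lambda$ that occur in its solutions are exactly the $H^{++}$-eigenvalues of the principal sub-tensors of $\A$. For $p=2$, division by $\|x\|_2^{m-1}$ shows that the numbers $\lambda\|x\|_2^{2-m}$ are exactly their $Z^{++}$-eigenvalues. In both cases the eigenvalue has the sign of $\lambda$.

\section{\bf Principal sub-tensors and copositivity}

We now prove the four criteria of \cite{SQ15} together.

\begin{thm}[Song and Qi \cite{SQ15}]\label{th:main}
For a real symmetric tensor $\A$ of order $m$ and dimension $n$, the following hold.
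\begin{itemize}
\item[(i)] $\A$ is copositive if and only if no principal sub-tensor of $\A$ has an $H^{++}$-eigenvalue $\lambda<0$.
\item[(ii)] $\A$ is strictly copositive if and only if no principal sub-tensor of $\A$ has an $H^{++}$-eigenvalue $\lambda\le0$.
\end{itemize}
Both statements remain true with $Z^{++}$ in place of $H^{++}$.
\end{thm}

\begin{proof}
Take $p=m$ for $H^{++}$-eigenvalues and $p=2$ for $Z^{++}$-eigenvalues. Multiplying \eqref{eq:eig} by $x_i$ and summing gives
\begin{equation}\label{eq:sum}
\A x^m=\lambda\|x\|_p^p .
\end{equation}
Hence $\lambda\ge0$ if $\A$ is copositive, and $\lambda>0$ if $\A$ is strictly copositive.

Conversely, suppose that $\A$ is not strictly copositive. On $\R^n_+$ let
$$F(x)=\A x^m\,e^{-\frac mp(x_1^p+\cdots+x_n^p)} .$$
This function has a nonzero minimizer $x$. If $\A$ is copositive, any nonzero $x\ge0$ with $\A x^m=0$ is one. If not, $F$ takes a negative value. Being a polynomial times a decaying exponential, it is continuous and tends to $0$ at infinity, so it attains a negative minimum, necessarily at some $x\ne0$.

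Whenever $x_i>0$, the $i$th coordinate can move in both directions within $\R^n_+$. So $\partial F/\partial x_i$ vanishes at $x$, and by \eqref{eq:grad},
\begin{equation}\label{eq:der}
\frac{\partial F}{\partial x_i}(x)
=m\,e^{-\frac mp(x_1^p+\cdots+x_n^p)}\Big[(\A x^{m-1})_i-(\A x^m)\,x_i^{p-1}\Big].
\end{equation}
Thus \eqref{eq:eig} holds with $\lambda=\A x^m$. This number is $0$ if $\A$ is copositive and negative if it is not, which proves the converse in both (i) and (ii).
\end{proof}

Kaplan's theorem is the case $m=2$. The first alternative in the converse is the known first-order condition at a zero of a copositive form; compare Chen, Huang and Qi \cite[Theorem 3.1]{CHQ}. In the second alternative the weight also normalizes the eigenvector, since $\lambda=\A x^m\ne0$ and \eqref{eq:sum} force $\|x\|_p=1$.

The Pareto criterion of \cite[Corollary 4.5]{SQ16}, which served above as an intermediate step of an earlier proof, comes out of the same computation. Let $m\ge2$. A real $\lambda$ is a \emph{Pareto $H$-eigenvalue} of $\A$ if
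\begin{equation}\label{eq:pareto}
\A x^{m-1}-\lambda x^{[p-1]}\ge0,\qquad \A x^m=\lambda\|x\|_p^p
\end{equation}
holds with $p=m$ for some nonzero $x\ge0$. It is a \emph{Pareto $Z$-eigenvalue} if \eqref{eq:pareto} holds with $p=2$ for some $x\ge0$ with $\|x\|_2=1$.

\begin{cor}[Song and Qi \cite{SQ16}]
A symmetric tensor $\A$ of order $m\ge2$ is copositive (strictly copositive) exactly when it has no negative (non-positive) Pareto $H$-eigenvalue. The same is true for Pareto $Z$-eigenvalues.
\end{cor}

\begin{proof}
Necessity follows from the equality in \eqref{eq:pareto}. Conversely, let $\A$ fail to be strictly copositive, and take $x$ and $\lambda=\A x^m$ as in the proof of Theorem \ref{th:main}. Every coordinate of $x$ can be increased within $\R^n_+$, so $\partial F/\partial x_i\ge0$ at $x$ for every $i$. Now \eqref{eq:der} and \eqref{eq:sum} give \eqref{eq:pareto}, with $\lambda\le0$, and with $\lambda<0$ if $\A$ is not copositive. For $p=2$, replace $(x,\lambda)$ by $(x/\|x\|_2,\ \lambda\|x\|_2^{2-m})$.
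\end{proof}

We close with a family in which both alternatives of the main proof occur.

\begin{ex}
Let $\A$ be the symmetric tensor of order $3$ and dimension $2$ with $a_{111}=a_{222}=1$ and $a_{112}=a_{122}=t$. Its one-dimensional principal sub-tensors have the eigenvalue $1$. For $x>0$ and $p=3$, the system \eqref{eq:eig} reads
$$x_1^2+2tx_1x_2+tx_2^2=\lambda x_1^2,\qquad x_2^2+2tx_1x_2+tx_1^2=\lambda x_2^2 .$$
Adding $tx_1^2$ to the first equation and $tx_2^2$ to the second gives
$$t(x_1+x_2)^2=(\lambda-1+t)x_1^2=(\lambda-1+t)x_2^2 .$$
So either $t=0$ and $\lambda=1$, or $x_1=x_2$. In both cases $\lambda=1+3t$. By Theorem \ref{th:main}, $\A$ is copositive exactly when $t\ge-\frac13$, and strictly copositive exactly when $t>-\frac13$.

At $t=-\frac13$ we have $\A x^3=(x_1+x_2)(x_1-x_2)^2$, and every point $(s,s)^T$ with $s\ge0$ minimizes $F$. For $t<-\frac13$, the minimizer is the unit eigenvector $2^{-1/3}(1,1)^T$, at which $\A x^3=1+3t$.
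\end{ex}

\end{document}
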